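# The Convergence Rate of Soft State Aggregation for Low-Rank Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft state aggregation replaces a large Markov chain by a small chain of meta-states. Learning guarantees usually assume that such a reduction exists, although a spectral analysis of the data shows only that the transition matrix has low rank. We determine how fast the error of the best soft aggregation of a rank-$r$ chain decreases with the number $K$ of meta-states. For large $r$, the worst-case rate as $K\to\infty$ is $K^{-\Theta(1/\sqrt r)}$, with no dependence on the number of states. Partitions, and aggregations built from representative states, achieve only $K^{-\Theta(1/r)}$. At accuracy $1/\mathrm{poly}(r)$, we show that $\exp(\widetilde O(r^{2/3}))$ meta-states suffice. The construction alternates singular value decompositions with random exponential reweightings. An aggregation with the optimal order of exponent can be learned to error $\varepsilon$ from $\widetilde O(pr^2/\varepsilon^2)$ transitions of a $p$-state chain, with no assumption on anchor states, mixing or eigengaps.

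## 1 Introduction

State aggregation simplifies a Markov system by routing its transitions through a small set of meta-states. In hard aggregation, each state belongs to one meta-state. In soft aggregation [18], each state has a distribution over meta-states, and each meta-state has a distribution over next states. In both cases the reduced system is again a Markov chain, so it can be simulated and controlled.

Duan, Ke and Wang [7] showed how to learn a soft aggregation from a trajectory. They assume that the chain has an exact aggregation with $r$ meta-states, each with an anchor state. A singular value decomposition (SVD) of the data can support only the weaker statement that the transition matrix has rank $r$. The two properties are far apart: even rank three does not bound the size of an exact aggregation [10]. This leaves a basic question. *How many meta-states does a rank-$r$ chain need at accuracy $\varepsilon$?*

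The dependence on $\varepsilon$ is essential, because one-step errors accumulate over time. Discretizing the row space gives $(3/\varepsilon)^r$ meta-states, and polytope approximation [5] lowers the exponent to $(r-2)/2$. We prove that the correct exponent has order $\sqrt r$.

**Our contributions.**

1. Every rank-$r$ chain has a soft aggregation with $r^{O(r)}\varepsilon^{-O(\sqrt r)}$ meta-states and error at most $\varepsilon$ at every state. We know of no earlier bound in which the exponent of $1/\varepsilon$ is $o(r)$.

2. The exponent is optimal up to a constant factor. There are reversible rank-$r$ chains that need $\varepsilon^{-\Omega(\sqrt r)}$ meta-states.

3. A refinement gives $\exp(\widetilde O(r^{2/3}))$ meta-states at accuracy $1/\mathrm{poly}(r)$. Low-rank decision processes therefore have latent state models of subexponential size that remain accurate over polynomial horizons.

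4. The aggregation in item 1 can be computed from a single trajectory of length $\widetilde O(pr^2/\varepsilon^2)$, with error weighted by the visits of that trajectory. Low rank is the only assumption.

**Connection to literature.** Zhang and Wang [22] estimate low-rank transition matrices under mixing conditions, and Jain and Orlitsky [12] treat independent samples. Their low-rank estimates need not be aggregations. The methods of [7, 8] return aggregations, but are designed for chains of small nonnegative rank. Agarwal et al. [1] observed that an exact latent variable representation of a rank-$r$ decision process can require $2^{\Omega(\sqrt r)}$ latent states. Approximation of nonnegative rank in $\ell_1$ is related to common information in [4].

The square root has its origin in Lovett's theorem that a rank-$r$ Boolean matrix contains a constant submatrix of density $\exp(-\widetilde O(\sqrt r))$ [15]. Extensions to integer matrices appear in [11], and Barak, Kothari and Steurer [2] obtained a real-valued analogue by reweighting. Those arguments find one structured block, whereas an aggregation needs blocks that add up to the given matrix with high precision. Our reweighting step is the Hubbard–Stratonovich identity, used adaptively as in stochastic localization [9]. We also use inner-product sketches in the spirit of [14], and Maurey's sampling argument. The lower bound is a corruption argument in the sense of Razborov [17]. Related inequalities for inner products at constant precision are proved in [6, 13].

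## 2 Soft State Aggregation of Low-Rank Chains

Let $P$ be a finite row-stochastic matrix with rows $P_x$. We allow rectangular matrices, so that $x$ may also be a state–action pair.

**Definition 1.** An *$\varepsilon$-aggregation* of $P$ with $K$ meta-states is a pair of matrices $U,V$, each with $K$ columns, such that the rows of $U$ and the columns of $V$ are probability vectors and
$$\max_x\|P_x-(UV^\top)_x\|_1\le\varepsilon .$$
Let $K(r,\varepsilon)$ be the least $K$ that suffices for every $P$ of rank at most $r$, of any size.

For square $P$, the reduced chain has transition matrix $V^\top U$. Following [7], a state $x$ is an *aggregation anchor* of meta-state $k$ if $U_{xk}=1$. In a hard aggregation every state is such an anchor. Anchors of this kind are also assumed in [21]. They force an exponent linear in $r$.

**Proposition 1.** For $r\ge3$ and $\varepsilon>0$, there is a chain of rank at most $r$ with the following property. Every $\varepsilon$-aggregation in which each meta-state has an aggregation anchor satisfies $K\ge(c/(r\varepsilon))^{(r-2)/2}$.

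Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line.

## 3 A Randomized State Aggregation Algorithm

Choose distributions $\mu$ on rows and $\nu$ on columns, and write $P(x,y)=M(x,y)\nu(y)$. Up to normalization, an aggregation is a sum of nonnegative rank-one matrices that approximates $M$. We construct one random nonnegative rank-one matrix with mean close to $M$, and average independent copies. Its second moment determines how many copies are needed.

*Insight 1: Exponential weights are cheap.* Let $\rho$ be the root mean square entry of $M$. The SVD writes $M(x,y)=u_x\cdot v_y$, where typical vectors have squared norm $O(\sqrt r\rho)$. A Gaussian identity then gives a random rank-one matrix with entrywise mean $e^{-4M/\rho}$ and second moment $e^{O(\sqrt r)}$.

*Insight 2: Nonnegativity makes these weights contract.* Since $M\ge0$, the weights suppress large entries and amplify none. The total weight times the root mean square entry falls by a constant factor in each round. After $O(\log(r/\varepsilon))$ rounds, almost all entries of a given size $\lambda$ lie in blocks whose typical entry is $O(\lambda)$.

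*Insight 3: Discretization is needed only once.* Inside such a block, a noisy sketch removes the exponential weight and retains the entries of size about $\lambda$. This requires a discretization whose resolution does not depend on $\varepsilon$. Each meta-state serves one scale $\lambda$, so it pays this cost once.

The formulas for the random factors and for the functions $h_t$ are in Lemmas A.1–A.3.

**Algorithm 1: Drawing one meta-state.**

*Input:* a matrix $M\ge0$ of rank at most $r$, positive probability vectors $\mu,\nu$, a set $\Lambda$ of consecutive powers of two, and a number of rounds $m$.

1. Draw $\lambda$ uniformly from $\Lambda$. Set $W=M/\lambda$, $A\equiv1$ and $t=0$.

2. Repeat the following at most $m$ times.
   - (i) Let $\alpha\otimes\beta$ be the product distribution proportional to $A(x,y)\mu(x)\nu(y)$, and put $\rho^2=\mathbb E_{\alpha\otimes\beta}(1+W^2)$. Use the weighted SVD to write $W(x,y)=u_x\cdot v_y$ on the support, with $u_x,v_y\in\mathbb R^r$ and $\mathbb E_\alpha|u|^2=\mathbb E_\beta|v|^2\le\sqrt r\rho$. Call a row or column *good* if its vector has squared norm at most $100\sqrt r\rho$.
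   - (ii) Choose uniformly among the rectangles good × good, bad × all, and good × bad. Multiply $A$ by three times the indicator of the chosen rectangle. If $A=0$, output $Y=0$.
   - (iii) Suppose good × good was chosen. If $\rho\le400$, go to Step 3. Otherwise put $\tau=4/\rho$, multiply $A$ entrywise by a fresh copy of the matrix $ab^\top$ of Lemma A.1, and increase $t$ by $\tau$.

   If Step 3 has not been reached after $m$ rounds, output $Y=0$.

3. Split the good rectangle into pieces according to the cell containing $u_x$ in a grid of side $1/r$. Let $S'$ be the number of pieces, and choose one piece $R$ uniformly. On $R$, draw $ab^\top$ from Lemma A.2 with $g=h_t$ and $s=m^{-1/2}$, using the representation in Lemma B.2(a).

*Output:* $Y(x,y)=|\Lambda|\,\lambda\,S'\,\mathbf 1_R(x,y)\,A(x,y)\,a(x)b(y)$.

**Remark.** The grid in Step 3 causes the prefactor $r^{O(r)}$. Lemma B.2(b) replaces it with a smaller cover.

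## 4 Main Results

### 4.1 Nonnegative approximation of low-rank matrices

For $r\ge2$, define
$$\Phi(r,L)=\sqrt r\,L+\min\big\{r\log r,\ r^{2/3}L^{1/3}\log^{C_0}(2r)\big\},$$
where $C_0$ is a sufficiently large universal constant.

**Theorem 1.** Let $M\ge0$ have rank at most $r$, and suppose $\mathbb E_{\mu\otimes\nu}M^2\le B^2$ with $B\ge1$. For every $\eta\in(0,1)$, there is a sum $T$ of $K$ nonnegative matrices of rank at most one such that
$$\mathbb E_{\mu\otimes\nu}|M-T|\le\eta,\qquad \log K\le C\,\Phi\big(r,\log(2B/\eta)\big).$$
For the bound with the first entry of the minimum, the average of $K$ outputs of Algorithm 1 has this accuracy with probability at least $1/2$.

### 4.2 The number of meta-states

**Theorem 2 (Upper bound).** For $r\ge2$ and $0<\varepsilon\le1/2$,
$$\log K(r,\varepsilon)\le C\,\Phi\big(r,\log(r/\varepsilon)\big).$$

**Theorem 3 (Lower bound).** Let $r\ge C$ and $0<\varepsilon\le r^{-C}$. There is a reversible chain of rank at most $r$, with stationary distribution $\pi$, such that
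$$\sum_x\pi_x\|P_x-(UV^\top)_x\|_1\le\varepsilon$$
requires at least $\varepsilon^{-c\sqrt r}$ meta-states.

For $r\ge C$, the two theorems give
$$\log K(r,\varepsilon)=\Theta\big(\sqrt r\,\log(1/\varepsilon)\big)\qquad\text{whenever }\log(1/\varepsilon)\ge r^{1/4}\log^Cr .$$
The second entry of the minimum in $\Phi$ uses the mean-width estimates of [3, 16]. The rate as $\varepsilon\to0$ does not depend on them.

### 4.3 Statistical guarantee

Let $X_0,\dots,X_n$ be a trajectory of a $p$-state chain of rank at most $r$, from any initial state. Let $n_x$ be the number of visits to $x$ before time $n$.

**Theorem 4 (Learning from one trajectory).** Let $r\ge2$ and $0<\varepsilon,\zeta\le1/2$, and suppose $n\ge Cpr^2\varepsilon^{-2}\log^2(2p/\zeta)$. There is an algorithm that outputs an aggregation $\widehat U,\widehat V$ with at most $K=r^{Cr}\varepsilon^{-C\sqrt r}$ meta-states such that, with probability at least $1-\zeta$,
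$$\sum_x\frac{n_x}{n}\,\|P_x-(\widehat U\widehat V^\top)_x\|_1\le\varepsilon .$$
Its expected running time is polynomial in $n$ and $K$.

Running time is measured in real arithmetic, with SVD, Gaussian sampling and standard special functions as primitives. For comparison, [7] requires $\widetilde\Omega(\tau_*p^{3/2}r)$ transitions, where $\tau_*$ is the mixing time, as well as anchors and five regularity conditions. Under those assumptions it recovers the true factors. Here there need not be true factors, and we estimate the dynamics.

Two questions remain open. We do not determine the constant in the exponent $\Theta(\sqrt r)$, and our constants are large. Our bounds also do not match when $\log(1/\varepsilon)$ is below roughly $r^{1/4}$. At $\varepsilon=r^{-C}$, they place $\log K$ between $\sqrt r$ and $r^{2/3}$, up to logarithmic factors.

## 5 Application to Reinforcement Learning

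Consider a finite Markov decision process with rewards in $[0,1]$ and horizon $H$. Suppose its transition matrix, with rows indexed by state–action pairs, has rank at most $r$.

**Corollary 1.** There is a model with $K(r,\varepsilon/H^2)$ latent states in which the value of every policy, for every reward function and initial state, is correct to within $\varepsilon$.

Indeed, take an $(\varepsilon/H^2)$-aggregation and couple the two processes step by step. They separate with probability at most $\varepsilon/H$, and the total reward is at most $H$.

Thus $r^{O(r)}(H/\varepsilon)^{O(\sqrt r)}$ latent states always suffice. When $H/\varepsilon$ is polynomial in $r$, $\exp(\widetilde O(r^{2/3}))$ suffice.

# Appendices

## A Preliminaries

**Notations.** We write $G$ for a standard Gaussian vector and $\xi,\xi'$ for standard Gaussian scalars, all independent. The Euclidean norm is $|\cdot|$. The Gaussian width of a set is $w(\mathcal K)=\mathbb E\sup_{z\in\mathcal K}G\cdot z$. The polar set is $\mathcal K^\circ=\{y:y\cdot z\le1\text{ for all }z\in\mathcal K\}$.

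**Cited results.**

- **Fact 1** (Sudakov's inequality [20]). A set of Gaussian width $w$ can be partitioned into at most $\exp(Cw^2/\delta^2)$ sets of diameter at most $\delta$.
- **Fact 2** ([16] and [3]). There is a universal $a\ge1$ with the following property. If the uniform distribution on a convex body $\mathcal K\subset\mathbb R^d$ has mean zero and identity covariance, then $w(\mathcal K)\le Cd\log^a(2d)$ and $w(\mathcal K^\circ)\le C\log^a(2d)$.
- **Fact 3** (matrix Freedman inequality [19]). Suppose a $p\times p$ matrix martingale $S$ starts at zero, has increments of norm at most $2$, and has both predictable quadratic variations bounded by $\sigma^2I$. Then $\mathbb P(\|S\|\ge z)\le2p\exp(-z^2/(2\sigma^2+4z/3))$.

**Preliminary lemmas.** These are proved in Appendix E.

**Lemma A.1 (Exponential weights).** Suppose that on a rectangle $W(x,y)=u_x\cdot v_y\ge0$ and $\tau|u_x|^2,\tau|v_y|^2\le\gamma$. Put
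$$a(x)=e^{\sqrt\tau\,G\cdot u_x-\tau|u_x|^2/2},\qquad b(y)=e^{-\sqrt\tau\,G\cdot v_y-\tau|v_y|^2/2}.$$
Then $\mathbb E\,a(x)b(y)=e^{-\tau W(x,y)}$ and $\mathbb E\,a(x)^2b(y)^2\le e^{2\gamma}$.

**Lemma A.2 (Noisy sketch).** Suppose that on a rectangle
$$W(x,y)=e(y)+u_x\cdot v_y,\qquad \max|u_x|\cdot\max|v_y|\le F.\tag{A.1}$$
Given $s>0$, rescale the vectors so that $|u_x|\le F/s$ and $|v_y|\le s$. For a bounded measurable $g\ge0$, put
$$a(x)=e^{G\cdot u_x-|u_x|^2/2},\qquad b(y)=g\Big(e(y)+G\cdot v_y+\sqrt{s^2-|v_y|^2}\,\xi\Big).$$
Then $\mathbb E\,a(x)b(y)=\mathbb E\,g(W(x,y)+s\xi)$ and $\mathbb E\,a(x)^2b(y)^2\le\|g\|_\infty^2e^{F^2/s^2}$.

**Lemma A.3 (Separation of scales).** Let $m\ge4$ and $s=m^{-1/2}$. There is an explicit $h:\mathbb R\to[0,2]$, vanishing outside $(1,3]$, such that $\theta(z)=\mathbb E\,h(z+s\xi)$ has the following properties.

(a) If $\Lambda$ consists of the powers of two from $\lambda_-$ to $\lambda_+$, then for $z\ge0$,
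$$\Big|z-\sum_{\lambda\in\Lambda}\lambda\,\theta(z/\lambda)\Big|\le\lambda_-+\frac{3z^2}{\lambda_+}+6\lambda_+e^{-m/8}.$$

(b) For $0\le t\le m/100$, the function $h_t(y)=h(y-ts^2)e^{ty-t^2s^2/2}$ satisfies
$$0\le h_t\le2e^{m/25},\qquad \mathbb E\,h_t(z+s\xi)=e^{tz}\theta(z).$$

**Lemma A.4 (Smoothness of inner products).** Let $d\ge10$. Let $a,b:\mathbb R^d\to\mathbb R$ have $L^1$ norms at most $1$ and $L^\infty$ norms at most $D$, and put $t=2\pi D^{2/d}$. The image of the signed measure $a(x)b(y)\,dx\,dy$ under $(x,y)\mapsto x\cdot y$ has a density $q$ with $\|q^{(j)}\|_\infty\le t^{j+1}$ for $0\le j\le3$.

## B Proof of the Upper Bounds

In this appendix, products and functions of matrices are entrywise. We discard rows and columns of measure zero, and write $\mathcal E(A)=\mathbb E_{\mu\otimes\nu}A$.

### B.1 Analysis of the Reweighting Loop

Fix $\lambda$. Call a run *finished* if it reaches Step 3, and let $(A,t)$ be its state on leaving Step 2.

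**Lemma B.1.** We have $t\le m/100$. For every entry,
$$\mathbb E\,[Ae^{tW}]=1,\qquad \mathbb E\,A^2\le\big(3e^{800\sqrt r}\big)^m.$$
Moreover,
$$\mathbb E\big[\mathcal E(A);\ \text{unfinished}\big]\le2^{-m}(1+B/\lambda).$$
These statements remain true if, in rounds with $\rho\le400$, the good rows and columns are replaced by any sets of $\alpha$- and $\beta$-measure at least $0.99$.

*Proof.* The singular values of $\mathrm{diag}(\sqrt\alpha)\,W\,\mathrm{diag}(\sqrt\beta)$ (a matrix product) have squares summing to at most $\rho^2$. At most $r$ of them are nonzero, so their sum is at most $\sqrt r\rho$. Splitting each singular value equally between the two sides gives the factorization in Step 2(i). By Markov's inequality, the bad rows and the bad columns each have measure at most $0.01$.

Each increment of $t$ is $4/\rho<1/100$. Every entry of the support lies in exactly one of the three rectangles. By Lemma A.1 with $\gamma=400\sqrt r$, one round therefore preserves the mean of $Ae^{tW}$. It multiplies the mean of $A^2$ by at most $3e^{800\sqrt r}$.

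For the last bound, define for any nonnegative matrix
$$\Psi(A)=\sqrt{\mathcal E(A)\,\mathcal E\big(A(1+W^2)\big)}.$$
This function is homogeneous of degree one, and it is concave by Cauchy–Schwarz. For the current state, $\Psi(A)=\rho\,\mathcal E(A)$.

Let $A_0,A_1,A_2$ be the restrictions of $A$ to the three rectangles, with $A_0$ the good one. For $i=1,2$ we have $\mathcal E(A_i)\le0.01\,\mathcal E(A)$, so
$$\Psi(A_i)\le\Psi(A)/10.$$
If $\rho\le400$, choosing $A_0$ finishes the run. Otherwise, use concavity and the inequality $z^2e^{-\tau z}\le(2/(e\tau))^2$ for $z\ge0$:
$$\mathbb E\,\Psi(A_0\,ab^\top)\le\Psi(A_0e^{-\tau W})\le\mathcal E(A)\Big(1+\frac\rho{2e}\Big)\le\frac{\Psi(A)}5 .$$
The factor three in Step 2(ii) cancels the probability $1/3$ of each choice. Hence $\mathbb E[\Psi(A);\text{unfinished}]$ is multiplied by at most $0.4$ in each round. Initially $\Psi\le1+B/\lambda$, and always $\mathcal E(A)\le\Psi(A)$. ∎

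### B.2 Discretizing the Last Rectangle

Call a rectangle *$(S,F)$-simple* if it is a disjoint union of at most $S$ rectangles, each satisfying (A.1).

**Lemma B.2.** Suppose $\rho\le400$.

(a) The good rectangle of Algorithm 1 is $(e^{Cr\log r},200)$-simple, with the pieces given in Step 3.

(b) For every $F\ge1$, there are row and column sets of measure at least $0.99$ whose product is $(S,F+1)$-simple, where
$$\log S\le Cr\log^{2a}(2r)/F+C\log(rF).$$

*Proof.* (a) Good vectors have norm at most $200r^{1/4}$, so they meet at most $e^{Cr\log r}$ grid cells. In a cell with center $u_0$, write $W=u_0\cdot v_y+(u_x-u_0)\cdot v_y$. Then $|u_x-u_0|\,|v_y|\le200$.

(b) Restrict to the supports of $\alpha$ and $\beta$. We may assume $W\ne0$. Put $f(x)=\mathbb E_\beta W(x,\cdot)$, and let
$$\mathcal H=\{z\in\text{row space of }W:\ z\ge0,\ \mathbb E_\beta z=1\}.$$
This is a compact convex set of dimension less than $r$. It contains $W(x,\cdot)/f(x)$ whenever $f(x)>0$.

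Let $g$ be the barycenter of $\mathcal H$. Choose linear coordinates in which $\mathcal H-g$ becomes a body $\mathcal K$ with covariance $I/r$, allowing $\mathcal K=\{0\}$. If $g(y)>0$, then $z\mapsto z(y)/g(y)$ is a nonnegative affine function on $\mathcal H$ that equals one at $g$. If $g(y)=0$, then column $y$ is zero. Consequently,
$$W(x,y)=f(x)g(y)(1-x'\cdot y'),\qquad x'\in\mathcal K,\quad y'\in\mathcal K^\circ .$$

Keep the rows with $f\le4\cdot10^4$ and the columns with $g\le100$. Both sets have measure at least $0.99$, since $\mathbb E_\alpha f\le400$ and $\mathbb E_\beta g=1$. Put $u_x=f(x)(1,x')$ and $v_y=g(y)(1,-y')$. By Fact 2, these two families have Gaussian widths and norms at most $w=C\sqrt r\log^a(2r)$. For the norms, we used that a set containing $0$ and $z$ has width at least $|z|/\sqrt{2\pi}$.

By Fact 1, partition each family into at most $\exp(Cw^2/F)$ parts of diameter at most $\sqrt F$. For a pair of parts, fix members $u_0,v_0$. Then
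$$W(x,y)=u_0\cdot v_y+(u_x-u_0)\cdot v_0+(u_x-u_0)\cdot(v_y-v_0).$$
The middle term depends only on $x$ and has absolute value at most $w\sqrt F$. Subdivide the rows according to its integer part, and absorb that integer into $e(y)$. Append its fractional part to $u_x-u_0$, and append $1$ to $v_y-v_0$. Both new vectors have squared norm at most $F+1$. ∎

### B.3 Proof of Theorem 1

Let $L=\log(2B/\eta)$. Choose powers of two
$$\lambda_-\in(\eta/16,\eta/8],\qquad\lambda_+\in[24B^2/\eta,\,48B^2/\eta),$$
and put $m=\lceil CL\rceil$. Then $|\Lambda|=O(L)$.

Run Algorithm 1 with $(S,F)$-simple final rectangles from either part of Lemma B.2. There are only finitely many rectangles, so the choices in part (b) can be fixed measurably.

*Bias.* By Lemmas A.2 and A.3(b),
$$\mathbb E\,Y=\sum_{\lambda\in\Lambda}\lambda\,\mathbb E\big[Ae^{tW}\theta(W);\ \text{finished}\ \big|\ \lambda\big].$$
Without the restriction to finished runs, the conditional expectation would equal $\theta(M/\lambda)$, by Lemma B.1. Also $0\le e^{tW}\theta(W)\le2e^{m/25}$. Lemmas B.1 and A.3(a) therefore give
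$$\mathcal E|M-\mathbb E\,Y|\le\lambda_-+\frac{3B^2}{\lambda_+}+6\lambda_+e^{-m/8}+2e^{m/25}2^{-m}\sum_{\lambda\in\Lambda}(\lambda+B).$$
This is at most $\eta/2$ when the constant in $m$ is large enough.

*Second moment.* For every entry,
$$\mathbb E\,Y^2\le\Gamma:=4\big(|\Lambda|\lambda_+S\big)^2\big(3e^{800\sqrt r}\big)^me^{2m/25}e^{F^2m}.$$
Let $T$ be the average of $K=\lceil16\Gamma/\eta^2\rceil$ independent copies of $Y$. The expectation of $\mathcal E|T-\mathbb E\,Y|$ is at most $\eta/4$. With probability at least $1/2$, we thus have $\mathcal E|M-T|\le\eta$. Moreover,
$$\log K\le C\big(\sqrt r\,L+\log S+F^2L\big).$$

Lemma B.2(a) gives the first entry of the minimum in $\Phi$. Lemma B.2(b), with parameter $\max\{1,(r\log^{2a}(2r)/L)^{1/3}\}$, gives the second. ∎

### B.4 Proof of Theorem 2

We use the following consequence of the triangle inequality. If $P_x$ is a probability vector, $\omega\ge0$, and $\bar Q_x$ is the normalization of $Q_x\ge0$, then
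$$\omega\|P_x-\bar Q_x\|_1\le2\|\omega P_x-Q_x\|_1.\tag{B.1}$$
If $Q_x=0$, this holds for any probability vector $\bar Q_x$.

The rows of $P$ lie in the unit ball of a normed space of dimension at most $r$. They therefore contain an $\varepsilon/2$-net of size at most $(1+4/\varepsilon)^r$. It suffices to approximate each net row to within $\varepsilon/2$.

Let $\mu$ be uniform on the net rows not yet approximated. Put $\nu=\sum_x\mu(x)P_x$ and $M(x,y)=P(x,y)/\nu(y)$. By Jensen's inequality, $P$ is a contraction from $L^2(\nu)$ to $L^2(\mu)$. Its squared Hilbert–Schmidt norm is thus $\mathcal E(M^2)\le r$.

Apply Theorem 1 with $\eta=\varepsilon/8$, and put $Q(x,y)=T(x,y)\nu(y)$. At least half of the remaining net rows satisfy $\|P_x-Q_x\|_1\le\varepsilon/4$. By (B.1), they are within $\varepsilon/2$ of $\bar Q_x$. If $T=\sum_ka_kb_k^\top$, then $\bar Q_x$ is a convex combination of the distributions proportional to $b_k\nu$.

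Remove these rows and repeat. After $O(r\log(2/\varepsilon))$ rounds, no net row remains. Take all the distributions obtained as the columns of $V$. ∎

## C Proof of the Lower Bounds

### C.1 The Hard Instance

Let $d=\lfloor\sqrt r\rfloor$ and $\delta=1/\lfloor\varepsilon^{-1/6}\rfloor$. Then $\varepsilon\le\delta^6$ and $\delta\le2\varepsilon^{1/6}$. Let $\ell$ be the uniform distribution on $\Omega=[-1,1]^d$, and write $Z=x\cdot y$. Define the probability measure
$$\Pi(dx,dy)=\frac9d\,Z^2\,\ell(dx)\,\ell(dy).$$
Its marginals have Lebesgue densities at most $3\cdot2^{-d}\le1$.

Partition $\Omega$ into congruent cubes $\Omega_i$, so small that averaging $\Pi$ over the cells $\Omega_i\times\Omega_j$ changes it by at most $\delta^6$ in $L^1$. The chain
$$P_{ij}=\frac{\Pi(\Omega_i\times\Omega_j)}{\Pi(\Omega_i\times\Omega)}$$
is reversible and has rank at most $d^2\le r$.

An aggregation as in Theorem 3 yields a sum of $K$ product measures within $2\delta^6$ of $\Pi$. Let $q_1,q_2$ be its marginal densities, and multiply it by $\min(1,1/q_1(x))\min(1,1/q_2(y))$. This removes mass at most $4\delta^6$. Then delete the components of mass below $\delta^6/K$. We obtain
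$$\Pi'=\sum_k\omega_k\,\alpha_k\otimes\beta_k,\qquad\sum_k\omega_k\le1,\qquad\|\Pi'-\Pi\|_1\le7\delta^6,\tag{C.1}$$
where $\alpha_k,\beta_k$ are probability densities bounded by $K\delta^{-6}$.

### C.2 A Corruption Inequality

Put $D=2^dK\delta^{-12}$ and $t=2\pi D^{2/d}$. Fix a smooth probability density $\varphi\le\delta^{-2}$ supported on $[-\delta^2,\delta^2]$. We show that a component with mass near $Z=\delta$ must also have mass near $Z=0$.

**Lemma C.1.** Let $x\sim\alpha$ and $y\sim\beta$ be independent, with densities on $\Omega$ bounded by $K\delta^{-6}$. Then
$$\mathbb E\,\varphi(Z-\delta)\le96d^2t^2\,\mathbb E\,\varphi(Z)+Cd^3t^6\delta^3 .$$

*Proof.* Partition $\Omega$ into $(2/\delta)^d$ cubes of side $\delta$. Given $x$, draw $x'$ from $\alpha$ conditioned on the cube containing $x$, independently of $y$. Then $x'$ also has law $\alpha$. Put $z=(x'-x)/\delta\in[-1,1]^d$ and $v=z\cdot y$, so $|v|\le d$.

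*Comparing second differences.* Let $g(s)=\varphi(Z+\delta s)$ and
$$\Xi=4\big[g(0)-2g(v/2)+g(v)\big]-v^2\big[g(1)-2g(0)+g(-1)\big].$$
This expression vanishes when $g$ is quadratic. By Taylor's formula, $\Xi$ is an integral, against fixed weights of bounded total size, of the terms
$$\delta^3v^3\varphi'''(x_s\cdot y)\quad(0\le s\le1),\qquad \delta^3v^2\varphi'''(x\cdot y+\delta s)\quad(|s|\le1).$$
Here $x_s=(1-s)x+sx'$.

Given their cube, $x$ and $x'$ are independent and $x_s$ stays in that cube. One of the coefficients $s,1-s$ is at least $1/2$. Hence $x_s$ has density at most $2^dK\delta^{-6}\le D$.

Expand $v^j$ into $d^j$ products of a monomial in $z$ and a monomial in $y$. Each monomial is bounded by one, and so is the conditional expectation of the first given $x_s$. Applying Lemma A.4 to each product and integrating by parts gives $|\mathbb E\,\Xi|\le Cd^3t^4\delta^3$.

Since $g\ge0$,
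$$v^2g(-1)\le(4+2d^2)g(0)+4g(v)-\Xi .$$
Also $g(v)=\varphi(x'\cdot y)$ has the same mean as $\varphi(Z)$. Therefore
$$\mathbb E\big[v^2\varphi(Z-\delta)\big]\le3d^2\,\mathbb E\,\varphi(Z)+Cd^3t^4\delta^3.\tag{C.2}$$

*Removing the factor $v^2$.* Put $f(x)=\mathbb E_\beta\,\varphi(x\cdot y-\delta)$. Call $x$ *regular* if $f(x)\ge\delta^3$ and its cube has $\alpha$-mass at least $\delta^6(\delta/2)^d$. The other points contribute at most $\delta^3+\delta^4$ to $\mathbb Ef$.

Fix a regular $x$, and reweight $\beta$ by $\varphi(x\cdot y-\delta)/f(x)$. Under this law, $z$ and $y$ are independent, and both have densities at most $D$. By Lemma A.4, $|v|\ge1/(4t)$ with probability at least $1/2$. Thus
$$\mathbb E\big[v^2\varphi(Z-\delta)\mid x\big]\ge\frac{f(x)}{32t^2}.$$
Integrating over regular $x$ and using (C.2) proves the lemma. ∎

### C.3 Proof of Theorem 3

Sum Lemma C.1 over the components in (C.1). Replacing $\Pi'$ by $\Pi$ changes each integral by at most $7\delta^4$. Hence
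$$\int\varphi(Z-\delta)\,d\Pi\le96d^2t^2\int\varphi(Z)\,d\Pi+Cd^3t^6\delta^3.\tag{C.3}$$

Let $q$ be the density of $Z$ under $\ell\otimes\ell$. Lemma A.4 gives $q\le2\pi$. Given $x$, the law of $Z$ is symmetric and log-concave, so $q$ is even and nonincreasing on $[0,\infty)$. Since $Z\le d$,
$$q(2\delta)\ge\frac{\mathbb P(Z>2\delta)}d\ge\frac{1/2-4\pi\delta}d\ge\frac1{4d}.$$
It follows that
$$\int\varphi(Z)\,d\Pi\le C\delta^4,\qquad\int\varphi(Z-\delta)\,d\Pi\ge\frac{\delta^2}{2d^2}.$$

Now (C.3) gives $t^6\ge c/(d^5\delta)$. Since $t=8\pi(K\delta^{-12})^{2/d}$,
$$K\ge\delta^{12}\Big(\frac c{d^5\delta}\Big)^{d/12}.$$
The hypotheses ensure that $d\ge576$ and $\delta\le(c/d^5)^2$. Therefore $K\ge\delta^{12-d/24}\ge\delta^{-d/48}\ge\varepsilon^{-c\sqrt r}$. ∎

### C.4 Proof of Proposition 1

Let $d=r-1$. Take as states a finite $\varepsilon$-net of the unit sphere in $\mathbb R^d$ that contains all $\pm e_i$. From $x$, move to $\pm e_i$ with probability $(1\pm x_i)/(2d)$. The rank is at most $r$. The map $x\mapsto P_x$ is affine, and $\|P_x-P_z\|_1\ge|x-z|/d$.

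If $z_k$ is an aggregation anchor of meta-state $k$, then column $k$ of $V$ is within $\varepsilon$ of $P_{z_k}$. So every unit vector $x$ is within $3d\varepsilon$ of the convex hull of the $z_k$. Some $k$ then has $x\cdot z_k\ge1-3d\varepsilon$, which means $|x-z_k|\le\sqrt{6d\varepsilon}$. Covering the sphere at this radius requires at least $(c/(d\varepsilon))^{(d-1)/2}$ points. ∎

## D Proof of the Statistical Guarantee

Let $N$ be the matrix of transition counts, and put $N^*=\mathrm{diag}(n_x)P$. The matrix $N^*$ is nonnegative and has rank at most $r$. Set
$$\kappa=n/p,\qquad L=\log(2p/\zeta),\qquad d_x=n_x+\kappa,\qquad D=\mathrm{diag}(d_x),\qquad c_y=\sum_xN^*_{xy}.$$

### D.1 Concentration without Mixing

**Lemma D.1.** If $\kappa\ge1+L$, then with probability at least $1-\zeta$,
$$c_y\le2d_y\ \text{ for all }y,\qquad\|D^{-1/2}(N-N^*)D^{-1/2}\|\le CL/\sqrt\kappa .$$

*Proof.* For each $y$, the exponentials of the partial sums of
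$$(1-e^{-1})P(X_t,y)-\mathbf 1\{X_{t+1}=y\}$$
form a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\zeta/2$ every $y$ satisfies $c_y\le2(n_y+1+L)\le2d_y$.

Let $I_j=\{x:2^j\kappa\le d_x<2^{j+1}\kappa\}$ for $0\le j\le\log_2(p+1)$. These sets depend on the whole trajectory, so we use predictable masks in their place.

- Let $\chi_{j,t}$ indicate that $X_t$ has been visited at most $2^{j+1}\kappa$ times through time $t$.
- Let $\Gamma_{k,t}$ be the diagonal matrix indicating the $y$ with $\sum_{s\le t}P(X_s,y)\le2^{k+2}\kappa$.

Consider the martingale
$$S_{jk}=\sum_{t<n}\chi_{j,t}\,e_{X_t}\big(e_{X_{t+1}}^\top-P_{X_t}\big)\Gamma_{k,t}.$$
Its increments have norm at most $2$. Its predictable quadratic variations are bounded by
$$\sum_t\chi_{j,t}e_{X_t}e_{X_t}^\top\preceq2^{j+1}\kappa I,\qquad \sum_t\Gamma_{k,t}\,\mathrm{diag}(P_{X_t})\preceq2^{k+2}\kappa I .$$
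By Fact 3, with probability at least $1-\zeta/2$, all pairs satisfy $\|S_{jk}\|^2\le CL\,2^{\max(j,k)}\kappa$.

On the first event, $S_{jk}$ and $N-N^*$ agree on $I_j\times I_k$. The corresponding normalized block has squared norm at most $CL/(2^{\min(j,k)}\kappa)$. The squared norm of a matrix is at most the sum of the squared norms of its blocks, and this sum is at most $CL^2/\kappa$. ∎

### D.2 Proof of Theorem 4

Work on the event of Lemma D.1. Put $\mu(x)=d_x/(2n)$ and
$$M^*(x,y)=\frac{N^*_{xy}}{n\mu(x)\mu(y)},\qquad M^N(x,y)=\frac{N_{xy}}{n\mu(x)\mu(y)}.$$
Regard these as kernels on $L^2(\mu)$. Their difference has operator norm at most $\vartheta=CL\sqrt{p/n}$. By the Schur test, $M^*$ has operator norm at most $2\sqrt2$, so $\mathbb E_{\mu\otimes\mu}(M^*)^2\le8r$.

Let $\widehat M$ be the rank-$r$ truncated SVD of $M^N$. Then $\widehat M-M^*$ has rank at most $2r$ and operator norm at most $2\vartheta$. Its SVD $\sum_i\sigma_i\phi_i(x)\psi_i(y)$ therefore has $\sum_i\sigma_i\le4r\vartheta$.

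To restore nonnegativity, solve the convex program
$$\min\ \mathbb E_\mu f^2+\mathbb E_\mu g^2\quad\text{subject to}\quad f,g\ge0,\quad f(x)g(y)\ge-\widehat M(x,y)\ \text{ for all }x,y.$$
By Cauchy–Schwarz, the choice $f^2=\sum_i\sigma_i\phi_i^2$ and $g^2=\sum_i\sigma_i\psi_i^2$ is feasible, with value at most $8r\vartheta$. We can thus compute a feasible pair with value at most $10r\vartheta$.

The matrix $\widetilde M=\widehat M+fg^\top$ is nonnegative and has rank at most $r+1$. By the assumption on $n$,
$$\|\widetilde M-M^*\|_{L^2(\mu\otimes\mu)}\le9r\vartheta\le\varepsilon/4 .$$

Apply Theorem 1 to $\widetilde M$ with $B=4\sqrt r$ and $\eta=\varepsilon/4$, using Algorithm 1. Each draw takes polynomial time. The accuracy of the average $T$ can be checked, and at most two attempts are needed in expectation. Put $Q(x,y)=\mu(x)T(x,y)\mu(y)$. Then
$$\sum_x\Big\|\frac{n_x}nP_x-Q_x\Big\|_1=\mathbb E_{\mu\otimes\mu}|M^*-T|\le\varepsilon/2 .$$
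Normalizing the rows of $Q$ gives $\widehat U\widehat V^\top$, and (B.1) completes the proof. If the computed $\widetilde M$ violates $\mathbb E\widetilde M^2\le16r$, which can happen only outside the event of Lemma D.1, the algorithm returns an arbitrary aggregation with one meta-state. ∎

## E Technical Proofs

*Proof of Lemma A.1.* The identity $\mathbb Ee^{G\cdot z}=e^{|z|^2/2}$ gives the mean. It also gives the second moment $\exp(\tau|u_x|^2+\tau|v_y|^2-4\tau W(x,y))\le e^{2\gamma}$. ∎

*Proof of Lemma A.2.* Weighting by $a(x)$ shifts the mean of $G$ to $u_x$. The argument of $g$ then has mean $W(x,y)$ and variance $s^2$. For the second moment, use $\mathbb E\,a(x)^2=e^{|u_x|^2}$. ∎

*Proof of Lemma A.3.* Let $\iota(y)=y\mathbf 1\{y>1\}$ and $R(z)=\mathbb E\,\iota(z+s\xi)$. With $Y=y+\sqrt3s\xi'$, define
$$h_0(y)=\iota(y)-\mathbb E\big[Y\mathbf 1\{Y>2\}\big],\qquad h=\max(h_0,0)\,\mathbf 1_{(1,3]}.$$
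Then $\mathbb E\,h_0(z+s\xi)=R(z)-2R(z/2)$. For $y>1$ we have $h_0(y)=\mathbb E[Y\mathbf 1\{Y\le2\}]\le2$. Gaussian tail bounds give:

- $|h_0(y)|\le2e^{-m/6}$ for $y\le1$;
- $h_0(y)\ge-e^{-m/6}$ for $y>1$;
- $h_0(y)\le2e^{-m/6}$ for $y>3$.

Hence $\|h-h_0\|_\infty\le2e^{-m/6}$. By telescoping, the sum in (a) is within $4\lambda_+e^{-m/6}$ of
$$\lambda_-R(z/\lambda_-)-2\lambda_+R\big(z/(2\lambda_+)\big).$$
For $z\ge0$ we have $|R(z)-z|\le1$. Also $0\le R(z)\le e^{-m/8}$ for $z\le1/2$, and $R(z)\le z+1\le6z^2$ for $z\ge1/2$. This proves (a).

For (b), weighting by $e^{ts\xi-t^2s^2/2}$ shifts $\xi$ by $ts$, which gives the identity. On the support of $h_t$ we have $y\le3+ts^2$. Therefore $h_t\le2e^{3t+t^2s^2/2}\le2e^{m/25}$. ∎

*Proof of Lemma A.4.* We have $\|a\|_2\|b\|_2\le D$. By Cauchy–Schwarz and Plancherel's identity,
$$\Big|\iint a(x)b(y)e^{iu\,x\cdot y}\,dx\,dy\Big|\le\min\big\{1,\ D(2\pi/|u|)^{d/2}\big\}=\min\big\{1,(t/|u|)^{d/2}\big\}.$$
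For $j\le3$ and $d\ge10$, Fourier inversion gives
$$\|q^{(j)}\|_\infty\le\frac{t^{j+1}}\pi\Big(\frac1{j+1}+\frac1{d/2-j-1}\Big)\le t^{j+1}.\qquad∎$$
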